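\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{The trinormal ROC surface under nonignorable single-index
verification: identification and estimation from ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based estimation of the Receiver Operating Characteristic (ROC) surface
under verification bias has relied on disease status being missing at random.
We show that in the semiparametric trinormal model a much weaker assumption
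suffices, without covariates or an instrument. Let the verification probability
of each class be a nondecreasing link function of a common index, which is an
arbitrary unknown function of the test result. The links are unknown, may differ
between classes, and need only be piecewise elementary functions or probit
transforms of such functions. We prove that the surface is identified from any
range of test results on which all three classes can be verified, provided the
three latent (mean, variance) pairs are not collinear. The proviso is necessary
for this class of links, and can be dropped for logistic and probit links.
Posterior consistency follows for compact submodels. For logistic or probit
verification with unknown class intercepts and an index of bounded variation, we
give a rank estimator that is asymptotically normal at rate $\sqrt N$, uniformly
over compact sets of non-collinear parameters and bounded sets of indices. In
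the same logistic model with two classes, no estimator of the area under the
curve converges uniformly faster than $1/\sqrt{\log N}$.

\medskip\noindent
\textbf{Key words}: ROC surface; Nonignorable verification; Trinormal model;
Rank likelihood; Identifiability.
\end{abstract}

\section{Introduction}

When a disease has an early and a late stage, a continuous diagnostic test has
to separate three ordered classes. Each pair of cut-off points yields three
probabilities of correct classification, and these triples trace out the
Receiver Operating Characteristic (ROC) surface (Scurfield, 1996). The volume
under the surface (VUS) is the chance that three subjects, one from each class,
are ranked correctly (Mossman, 1999). In the trinormal model, some unknown
increasing transformation makes the test result normal within each class, so that
the surface depends on four parameters.

True disease status is often established for only part of the sample. Most
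corrections for the resulting verification bias assume that status is missing at
random (MAR): given the recorded data, the decision to verify is unrelated to
disease (Chi and Zhou, 2008; To Duc et al., 2016). Under MAR and trinormality,
Zhu and Ghosal (2018), extending Gu et al.\ (2014), proposed a rank-likelihood
method that requires neither the transformation nor the verification probability
to be modelled. They gave a consistency theorem for almost every parameter value.
However, a physician usually sees symptoms that the analyst does not, and then
MAR fails. In the simulations of Zhu and Ghosal with class-dependent
verification, all five methods compared underestimate the VUS, by between
$0.045$ and $0.098$.

Existing treatments of such nonignorable verification need either outside
information or parametric models. Rotnitzky et al.\ (2006) take the effect of
disease on verification as given and vary it in a sensitivity analysis. Liu and
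Zhou (2010) and Hu et al.\ (2024) estimate this effect for two classes, and To
Duc et al.\ (2019) do so for three. These authors use parametric logistic
regressions for both disease and verification. To et al.\ (2019) use a parametric
verification model with an instrumental variable. In the wider literature on
missing data, Miao et al.\ (2016) obtain identification from normality of the
outcome on a known scale and a parametric response model. A response model with
an unspecified baseline has been handled with a follow-up sample (Kim and Yu,
2011) or an instrument (Shao and Wang, 2016).

In this paper we show that, with three classes, MAR can be dropped while the
transformation and the dependence of verification on the test result both remain
unspecified. We assume that the three verification probabilities are
nondecreasing closed-form functions, in a sense defined below, of one arbitrary
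index of the test result. Neither these links nor the index need be known. The
main result, Theorem~\ref{thm:id}, says that the trinormal parameters and the
prevalences are identified under every such mechanism if and only if the three
latent (mean, variance) pairs are not collinear. Verification only has to be
possible on some set of test results of positive probability. Among logistic and
probit links there is no exceptional parameter. To our knowledge, the closest
earlier identification result is that of To Duc et al.\ (2019). It allows
covariates, but fixes the logistic link and takes all log-odds to be linear in
the test result.

We then turn to estimation. On compact submodels satisfying the identification
conditions, the rank-likelihood posterior is consistent at every point of the
support of the prior (Theorem~\ref{thm:post}). For logistic or probit
verification with unknown class intercepts, an index of bounded variation and
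non-collinear parameters, a rank estimator is uniformly asymptotically normal at
the parametric rate (Theorem~\ref{thm:clt}). The third class is essential: for
the binormal ROC curve under the same logistic mechanism, the minimax error is at
least of order $1/\sqrt{\log N}$ (Theorem~\ref{thm:two}).

The difference has a simple source. Two rival explanations of the data must
satisfy one equation per class at each quantile of the test, and they have two
index values with which to do so. A third class leaves one equation over. The
difficulty is to show that this equation cannot hold identically, whatever the
links. We first show that a curve of solutions must extend to a surface of
solutions, by a transcendence property of the normal distribution function. The
argument uses the differential forms of Ax (1971) and exponential derivations as
in Kirby (2010). Related transcendence theory is developed by Bl\'azquez-Sanz et
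al.\ (2021) and Jaoui and Kirby (2025), and Am\'endola and Rodriguez (2026) apply
Ax's theorem to the modes of normal mixtures. The resulting surface is a sum of
two curves in two different ways. Lie's theorem on such surfaces then forces
collinearity.

Section 2 sets out the model and treats identification, posterior consistency,
estimation at the parametric rate and the two-class case, in that order. All
proofs are in the Appendix. The paper contains no numerical study.

\section{Methodology}

\subsection{Identification}

\subsubsection{Notation}

We have $N$ independent copies of $(S,D,L)$, where $S$ is the test result and
$D\in\{0,1,2\}$ is the disease status. The label $L$ equals $D$ for a verified
subject and $3$ otherwise. Only $(S,L)$ is observed. Write
$L_{(1)},\dots,L_{(N)}$ for the labels in increasing order of $S$. Let $\Phi$ and
$\phi$ be the standard normal distribution function and density. Dropping a class
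subscript $k$ denotes the vector over $k=0,1,2$, and $\one=(1,1,1)$. Logarithms
of vectors are taken entrywise. A tilde marks quantities that belong to a second
model.

\subsubsection{Model}

For an unknown strictly increasing $H$, assume that
\begin{equation}\label{eq:tri}
\P(D=k)=\lambda_k>0,\qquad H(S)\mid D=k\ \sim\ \N(\mu_k,\sigma_k^2),\qquad
\mu_0<\mu_1=0<\mu_2,\quad \sigma_1=1 .
\end{equation}
The parameter $\theta=(\mu_0,\sigma_0,\mu_2,\sigma_2,\lambda_0,\lambda_2)$ ranges
over an open set $\Theta\subset\R^6$. Its first four entries correspond one to
one with the ROC surface. Let $\phi_k$ be the $\N(\mu_k,\sigma_k^2)$ density, and
put
\[
x_k=\frac{x-\mu_k}{\sigma_k},\qquad F(x)=\sum_k\lambda_k\Phi(x_k),\qquad f=F',
\qquad p_k=\frac{\lambda_k\phi_k}{f},\qquad P=\log p .
\]
The population rank $U=F(H(S))$ of a subject is uniform on $(0,1)$, and
$\P(D=k\mid U=u)$ equals $\pi_k(u)=\pi_k(u;\theta)=p_k(F^{-1}(u))$.

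We call $\theta$ \emph{collinear} if the three points $(\mu_k,\sigma_k^2)$ lie on
a line, that is, if $\mu_2(\sigma_0^2-1)=\mu_0(\sigma_2^2-1)$. The collinear
parameters form a hypersurface, which contains the case of equal variances.

Verification is modelled by
\begin{equation}\label{eq:ver}
\P(L\ne3\mid U=u,D=k)=\Gamma_k(\alpha(u)),
\end{equation}
where the \emph{index} $\alpha:(0,1)\to\R$ is any measurable function. A real
analytic function of $a$ is \emph{elementary} if each of its germs lies in a
field of meromorphic germs obtained from $\C(a)$ by finitely many adjunctions of
an algebraic element, an exponential or a logarithm. The \emph{link} $\Gamma$ is
\emph{admissible} if each $\Gamma_k:\R\to[0,1]$ is nondecreasing and, near every
point outside a countable set, equals $h$ or $\Phi\circ h$ for an elementary $h$.
The main examples are
\begin{equation}\label{eq:std}
\Gamma_k(a)=\Psi(\beta_k+\kappa_ka),\qquad \kappa_k>0,\qquad
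\Psi(t)=(1+e^{-t})^{-1}\ \text{ or }\ \Psi=\Phi .
\end{equation}
Complementary log-log, Cauchy and step functions are also admissible, and
different classes may use different ones. Every MAR mechanism has the form
\eqref{eq:ver}. So do the two non-MAR mechanisms simulated by Zhu and Ghosal
(2018), when the thresholds are population quantiles.

The law of the observed data determines, for almost every $u$,
\begin{equation}\label{eq:r}
r_k(u)=\P(L=k\mid U=u)=\pi_k(u;\theta)\,\Gamma_k(\alpha(u)),\qquad k=0,1,2 .
\end{equation}
We put $r_3=1-r_0-r_1-r_2$ and $\gamma=\log\Gamma$. The question is whether
$r=(r_0,r_1,r_2)$ determines $\theta$.

\subsubsection{Lemmas}

Let $\M$ be the field of germs at a point of meromorphic functions of $u$, and
let $\delta=d/du$. A derivation is a $\C$-linear map $\partial:\M\to\M$ obeying
the product rule. Call it \emph{exponential} if $\partial E/E=\partial w$
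whenever $\delta E/E=\delta w$. Its \emph{defect} at a holomorphic germ $z$ is
\[
\epsilon(z)=\partial\{\Phi(z)\}-\phi(z)\,\partial z .
\]
The defect vanishes at constants, and $\epsilon(-z)=-\epsilon(z)$. The first
lemma says that there is no other constraint.

\begin{lemma}\label{lem:der}
Let $x\in\M$ be nonconstant, and let $z_1,\dots,z_n$ be nonconstant holomorphic
germs with $z_i\ne\pm z_j$ for $i\neq j$. There is an exponential derivation with
$\partial x=0$ whose defects at $z_1,\dots,z_n$ are any prescribed elements of
$\M$.
\end{lemma}

If $r=\tilde r>0$, then $P(x)+\gamma(\alpha)=\tilde P(y)+\tilde\gamma(\tilde\alpha)$
along the curve $F(x)=\tilde F(y)$. The next lemma frees $x$ and $y$ from this
curve, and the third describes when that is possible.

\begin{lemma}\label{lem:surf}
Let $\theta\ne\tilde\theta$, let $\Gamma,\tilde\Gamma$ be admissible, and suppose
that $r_k=\tilde r_k>0$, $k=0,1,2$, on a set of positive measure. Then there are
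analytic functions $A,B$ on a nonempty open set $O\subset\R^2$, with values in
intervals on which $\Gamma$ and $\tilde\Gamma$ respectively are positive and
analytic, such that
\begin{equation}\label{eq:surf}
P(x)+\gamma(A(x,y))=\tilde P(y)+\tilde\gamma(B(x,y)),\qquad (x,y)\in O .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lie}
If the conclusion of Lemma~\ref{lem:surf} holds, then $\theta$ and $\tilde\theta$
are collinear. Moreover, for some $s\in(0,1)$ and all $a,b$ in suitable open
intervals, $\gamma'(a)$ and $\tilde\gamma'(b)$ are linearly independent and both
are orthogonal to $c=(1-s,-1,s)$.
\end{lemma}

\subsubsection{Identifiability of the ROC surface}

\begin{theorem}\label{thm:id}
Let $(\theta,\Gamma,\alpha)$ and $(\tilde\theta,\tilde\Gamma,\tilde\alpha)$ be two
models \eqref{eq:tri}--\eqref{eq:ver} with admissible links. Suppose that
$r_k=\tilde r_k>0$, $k=0,1,2$, on a set of positive Lebesgue measure. Then
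$\theta=\tilde\theta$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\theta$ is not collinear;
\item[(ii)] $\Gamma$ and $\tilde\Gamma$ both have the form \eqref{eq:std}, not
necessarily with the same $\Psi$.
\end{enumerate}
Conversely, let $\theta$ be collinear and let $J\subset(0,1)$ be a compact
interval. Then there are admissible links, indices, and a $\tilde\theta$ with a
different ROC surface, such that $r=\tilde r$ on $(0,1)$ and every $r_k$ is
positive on $J$.
\end{theorem}

Once $\theta$ is known, \eqref{eq:r} gives the three verification probabilities.
The theorem makes no use of the tails of the test distribution.

\begin{remark}
The class of links cannot be enlarged to all closed-form expressions in $\Phi$.
For any $\theta,\tilde\theta$, take
$\Gamma_k=\tilde p_k\,e^{C(\tilde F-1)}$, $\alpha=\tilde F^{-1}$,
$\tilde\Gamma_k=p_k\,e^{C(F-1)}$ and $\tilde\alpha=F^{-1}$. These links are
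increasing on any given compact interval when $C$ is large, and both models give
$r_k=\pi_k\tilde\pi_ke^{C(u-1)}$.
\end{remark}

\subsection{Consistency of the posterior distribution}

For an open interval $I\subset(0,1)$, let $\mathcal A_M(I)$ be the set of indices
whose supremum norm and total variation on $I$ are at most $M$. By Helly's
selection theorem, $\mathcal A_M(0,1)$ is compact in $L_1$. Let
$\{\Gamma^\beta:\beta\in\mathcal B\}$ be admissible links with values in
$(0,1)^3$, where $\mathcal B$ is a compact metric space and $\Gamma^\beta(a)$ is
continuous in $(a,\beta)$. Let $\Theta_0\subset\Theta$ be compact, and let $\Pi$
be any Borel prior for $\tau=(\theta,\beta,\alpha)$ on
$\Theta_0\times\mathcal B\times\mathcal A_M(0,1)$. The posterior is formed from
the rank likelihood
\[
\mathcal L_N(\tau)=N!\int_{0<u_1<\dots<u_N<1}\ \prod_{i=1}^N
r_{L_{(i)}}(u_i;\tau)\,du_1\cdots du_N .
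\]

\begin{theorem}\label{thm:post}
Let the true value $\tau^*=(\theta^*,\beta^*,\alpha^*)$ be any point in the
support of $\Pi$. Suppose that $\theta^*$ is not collinear, or that every
$\Gamma^\beta$ has the form \eqref{eq:std}. Then, for every $H$ and every
neighborhood $\mathcal U$ of $\theta^*$,
\[
\Pi(\theta\in\mathcal U\mid L_{(1)},\dots,L_{(N)})\to1\quad\text{almost surely}.
\]
\end{theorem}

\subsection{Estimation at the parametric rate}

\subsubsection{Estimator}

Fix $\Psi$ as in \eqref{eq:std} and suppose that
\begin{equation}\label{eq:shift}
\P(L\ne3\mid U=u,D=k)=\Psi(\alpha(u)+\beta_k),\qquad \beta_1=0,\qquad
\alpha\in\mathcal A_M(I).
\end{equation}
The index may have jumps, and it is unrestricted outside $I$. MAR is the case
$\beta_0=\beta_2=0$. We estimate $\zeta=(\theta,\beta_0,\beta_2)\in\R^8$.

On $\mathcal D=\{(u,r)\in(0,1)\times\R^3:0<\one\cdot r<1\}$, define
$a=a(u,r;\zeta)$ and the residual $e=e(u,r;\zeta)$ by
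\[
\sum_k\pi_k(u;\theta)\Psi(a+\beta_k)=\one\cdot r,\qquad
e_k=r_k-\pi_k(u;\theta)\Psi(a+\beta_k).
\]
Both are smooth in all arguments. Thus the index is fitted to the overall
verification rate, and $e$ compares the observed and the fitted class
frequencies.

Fix a compact interval $J\subset I$ of positive length and put
$m=\lceil N^{2/5}\rceil$. Divide the ranks $i$ with $i/N\in J$ into consecutive
blocks of size $2m$, discarding the remainder. In block $j$, let $u_j$ be the
mean of $i/N$. Let $\hat r_j^1$ and $\hat r_j^2$ be the relative frequencies of
the labels $0,1,2$ in its two halves, and let $\hat r_j$ be their average. For a
function $h$ on $\mathcal D$, put
\[
\mathbb J_Nh=\frac{2m}{N}\sum_j\Big\{2h(u_j,\hat r_j)-\tfrac12h(u_j,\hat r_j^1)
-\tfrac12h(u_j,\hat r_j^2)\Big\},
\]
omitting any block for which an argument falls outside $\mathcal D$. This is a
half-sample jackknife, of the kind used for panel data by Dhaene and Jochmans
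(2015). The estimator $\hat\zeta$ is a minimizer of
$C_N(\zeta)=\mathbb J_N\{\frac12\|e(\cdot\,;\zeta)\|^2\}$ over a compact set
$K\subset\Theta\times\R^2$. It depends only on $L_{(1)},\dots,L_{(N)}$.

\subsubsection{Lemmas}

Subscripts $u,r,\zeta$ denote partial derivatives, and $[u]$ denotes evaluation
at $(u,r(u))$ and the true $\zeta$.

\begin{lemma}\label{lem:info}
If $\theta$ is not collinear, then
$\mathcal H=\int_Je_\zeta[u]^\top e_\zeta[u]\,du$ is positive definite for every
$\beta$ and every $\alpha$.
\end{lemma}

Let $Y\in\{0,1\}^3$ be the vector of indicators of $L=0,1,2$.

\begin{lemma}\label{lem:jack}
Let the true values $\zeta\in K$ and $\alpha\in\mathcal A_M(I)$, and the function
$h$, vary with $N$. Suppose that $h$ and its derivatives up to order three are
bounded on compact subsets of $\mathcal D$, uniformly in $N$. Then
$\mathbb J_Nh-\int_Jh[u]\,du\to0$ in probability. If $h[u]=0$ on $I$, then
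$\mathbb J_Nh=N^{-1}\sum_i\chi(U_i,Y_i)+o_P(N^{-1/2})$, where
\[
\chi(U,Y)=1\{U\in J\}\,h_r[U]\{Y-r(U)\}+\int_Jh_u[t]\,(1\{U\le t\}-t)\,dt .
\]
\end{lemma}

\subsubsection{Asymptotic normality}

Take $h=e_\zeta^\top e$. The covariance matrix of $\chi$ is
\[
\Sigma=\int_Jh_r[u]\{\operatorname{diag}r(u)-r(u)r(u)^\top\}h_r[u]^\top du
+\int_J\!\int_J(t\wedge t'-tt')\,h_u[t]\,h_u[t']^\top dt\,dt' .
\]
Put $W=\mathcal H^{-1}\Sigma\mathcal H^{-1}$. Let $\hat W$ result from replacing
$\zeta$ by $\hat\zeta$, and $r(u)$ by the $\hat r_j$ whose $u_j$ is nearest to
$u$.

\begin{theorem}\label{thm:clt}
Assume \eqref{eq:tri} and \eqref{eq:shift}. Then $\hat\zeta$ is consistent,
uniformly over $\zeta\in K$, $\alpha\in\mathcal A_M(I)$ and $H$. Let $K_0$ be a
compact subset of the interior of $K$ on which $\theta$ is never collinear.
Uniformly over $\zeta\in K_0$, $\alpha\in\mathcal A_M(I)$ and $H$, the
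eigenvalues of $W$ are bounded away from $0$ and $\infty$, $\hat W-W\to0$ in
probability, and
\[
\sqrt N\,W^{-1/2}(\hat\zeta-\zeta)\to\N_8(0,\mathrm{Id})\quad
\text{in distribution}.
\]
\end{theorem}

\begin{remark}
By the delta method, Wald intervals for the VUS have asymptotically correct
coverage, uniformly over the same set. The theorem also gives a Wald test of MAR
within \eqref{eq:shift}. We do not claim that $\hat\zeta$ is efficient. The
information about $\beta$ comes from trinormality, and $W$ may be large when $J$
is short or $\theta$ is nearly collinear.
\end{remark}

\subsection{The case of two classes}

Now let $D\in\{0,1\}$, with $H(S)$ distributed as $\N(0,1)$ in class $0$ and as
$\N(\mu,1)$ in class $1$. The area under the ROC curve is
$\mathrm{AUC}=\Phi(\mu/\sqrt2)$. Let the verification probabilities be
$\Psi(\alpha(u))$ and $\Psi(\alpha(u)+\beta)$ with logistic $\Psi$. Let
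$\mathcal P_M$ be the set of these models with $1\le\mu\le2$,
$0.5\le\P(D=1)\le0.96$, $|\beta|\le9$ and $\alpha\in\mathcal A_M(0,1)$.

\begin{theorem}\label{thm:two}
There are constants $M,c_0>0$ such that, for every $N\ge2$ and every estimator
$T_N$ based on $(S_i,L_i)_{i\le N}$,
\[
\sup_{\mathcal P_M}\P\Big(|T_N-\mathrm{AUC}|\ge\frac{c_0}{\sqrt{\log N}}\Big)
\ge\frac12-\frac1N .
\]
\end{theorem}

\section{Appendix}

We begin with some facts used repeatedly. Put
\[
\ell_k(x)=\frac{\phi_k'}{\phi_k}(x)=\frac{\mu_k-x}{\sigma_k^2},\qquad
\bar\ell=p\cdot\ell=\frac{f'}f,\qquad v=P'=\ell-\bar\ell\,\one .
\]

(F1) Distinct normal densities are linearly independent (Teicher, 1963). Hence
$\bar\ell$ is not affine. Since $p\cdot v=0$, the direction of $v$ is not
constant, and $v$ has entries of both signs wherever it is nonzero. If
$\tilde F^{-1}\circ F$ is affine on an interval, then $\theta=\tilde\theta$.
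Indeed, the two mixtures then agree up to an increasing affine map. The order of
the means matches their components, and the middle class forces the map to be the
identity.

(F2) Multiplying row $k$ by $\sigma_k^2$ shows that
$\det[\ell',\ell(0),\one]=0$ if and only if $\theta$ is collinear. In that case
$\ell_1=(1-s)\ell_0+s\ell_2$ for a unique $s$, and evaluation at $x=0$ gives
$0<s<1$. With $\nu=(0,s,1)$ and a polynomial $t=t(x)$ such that
$t'=\ell_2-\ell_0$, we have $p_k\propto b_ke^{\nu_kt}$ for constants $b_k>0$. So
$v$ lies in the plane spanned by $\nu$ and $\one$, whose normal is
$c=(1-s,-1,s)$.

(F3) If $\theta$ is not collinear, then $x,p_0,p_2$ are algebraically independent
over $\C$. To see this, note that the monomials $(p_0/p_1)^i(p_2/p_1)^j$ are
exponentials of real polynomials with distinct derivatives
$i(\ell_0-\ell_1)+j(\ell_2-\ell_1)$. Comparing their growth as $x\to\infty$ shows
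that they are linearly independent over $\C[x]$.

(F4) If a real analytic subset of an open set in $\R\times\R^n$ has uncountable
projection on the first coordinate, then it contains the graph of an analytic map
on an interval. This holds because the set is a countable union of connected
analytic manifolds (Bierstone and Milman, 1988), on one of which the first
coordinate is nonconstant.

\begin{proof}[Proof of Lemma~\ref{lem:der}]
Let $\Omega$ be the $\M$-vector space of K\"ahler differentials of $\M$ over
$\C$. Derivations are the linear functionals on $\Omega$. Elements of $\M$ are
algebraically dependent over $\C$ exactly when their differentials are linearly
dependent. Following Ax (1971), we use the Lie derivative
$\Lambda(g\,dh)=(\delta g)\,dh+g\,d(\delta h)$, and call a form invariant if
$\Lambda$ annihilates it. An invariant form in the $\M$-span of some invariant
forms lies in their $\C$-span: expand it in an independent subfamily and apply
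$\Lambda$.

Let $\mathcal E$ be the $\M$-span of the forms $dE/E-dw$ with
$\delta E/E=\delta w$. These generators are closed and invariant, and a
derivation is exponential exactly when it annihilates $\mathcal E$. Put
$E_i=\phi(z_i)$, $\Phi_i=\Phi(z_i)$ and
\[
\eta_i=dE_i/E_i+z_i\,dz_i\in\mathcal E,\qquad
\omega_i=d\Phi_i-E_i\,dz_i-\Phi_i\eta_i .
\]
Since $\delta\Phi_i=E_i\delta z_i$, we have
$\Lambda(d\Phi_i-E_idz_i)=(\delta z_i)dE_i-(\delta E_i)dz_i=(\delta\Phi_i)\eta_i$.
So $\omega_i$ is invariant. Also
$d\omega_i=-dE_i\wedge dz_i-d\Phi_i\wedge\eta_i=\eta_i\wedge\omega_i$.

It suffices to show that the $\omega_i$ are linearly independent modulo
$\mathcal E$. Linear algebra then gives an exponential derivation with the
prescribed defects. Subtracting a multiple of $\delta$, which is exponential and
has no defects, achieves $\partial x=0$.

Suppose they are dependent, and pass to a minimal dependent subfamily, again
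numbered $1,\dots,n$. Then $\sum_ic_i\omega_i=\eta$, where the $c_i$ are nonzero
constants and $\eta\in\mathcal E$ is closed and invariant. Applying $d$ gives
$\sum_ic_i\eta_i\wedge\omega_i=0$, and so
\[
\sum_{i\ge2}c_i(\eta_i-\eta_1)\wedge\omega_i+\eta_1\wedge\eta=0 .
\]
By minimality, $\omega_2,\dots,\omega_n$ are independent modulo $\mathcal E$.
Contracting with functionals that vanish on $\mathcal E$ and are dual to these
forms gives $\eta_i=\eta_1$ for all $i$. Hence also $\eta_1\wedge\eta=0$.

For nonconstant $w$, the germ $e^w$ is transcendental over $\C(w)$. So
$\eta_1\ne0$, and $\eta=b\eta_1$ with $b\in\C$. For the same reason,
$\eta_i=\eta_1$ forces $z_i^2-z_1^2$ to be constant. This constant is nonzero for
$i\ge2$, and $E_i/E_1$ is constant too. Put $R=(b+\sum_ic_i\Phi_i)/E_1$. The
relation $\sum_ic_i\omega_i=b\eta_1$ becomes
\[
dR=\Big(z_1R+c_1+\sum_{i\ge2}c_i\frac{E_i}{E_1}\frac{z_1}{z_i}\Big)dz_1 .
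\]
Thus $R$ is algebraic over $\C(z_1)$, and the bracket is $dR/dz_1$. Averaging
over conjugates over $\C(z_1)$ commutes with $d/dz_1$. It removes the terms with
$i\ge2$, because $z_i^2$ is a nonsquare in $\C(z_1)$. We obtain a rational
function $R_0$ with $R_0'(z)=zR_0(z)+c_1$. Comparing pole orders shows that $R_0$
is a polynomial, and comparing degrees gives $R_0=0$ and $c_1=0$. This is a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surf}]
\emph{Step 1: an analytic curve of solutions.} For each link, cover $\R$ by
countably many pieces, each a point or an open interval on which every component
has a single expression $h$ or $\Phi\circ h$. For some pair of pieces, the
hypothesis holds at uncountably many $u$ with $\alpha(u)$ and $\tilde\alpha(u)$
in those pieces. If a piece is a point, replace the link by the constant link
with that value; Step 3 will exclude this case. By (F4) there are analytic
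functions $a(u),b(u)$ on an interval such that, with $x=F^{-1}(u)$ and
$y=\tilde F^{-1}(u)$,
\begin{equation}\label{eq:curve}
p_k(x)\Gamma_k(a)=\tilde p_k(y)\tilde\Gamma_k(b)>0,\qquad k=0,1,2 .
\end{equation}
We regard $x,y,a,b$ as germs at a point of this interval.

\emph{Step 2: a derivation that moves $y$ and fixes $x$.} The six germs $x_k$ and
$y_k=(y-\tilde\mu_k)/\tilde\sigma_k$ are increasing in $u$. They are distinct,
because the means are distinct and, by (F1), $y$ is not affine in $x$. So they
are distinct up to sign. For an exponential derivation with $\partial x=0$, the
identity $F(x)=\tilde F(y)$ gives
\begin{equation}\label{eq:dy}
\tilde f(y)\,\partial y=\sum_k\lambda_k\epsilon(x_k)
-\sum_k\tilde\lambda_k\epsilon(y_k).
\end{equation}
For each link component of the form $\Phi\circ h$, call the germ $h(a)$ or $h(b)$
a probit argument. There are at most six of them.

Suppose that every $x_k$ and $y_k$ equals a probit argument up to sign. Then
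\eqref{eq:curve} reads $p_k(x)\Phi(z_k)=\tilde p_k(y)\Phi(\tilde z_k)$, where the
$z_k,\tilde z_k$ are the six germs up to sign and order. By Lemma~\ref{lem:der}
and \eqref{eq:dy}, we may take $\epsilon(z_0)=1$ and $\epsilon(\tilde z_0)=0$,
and choose the other defects so that $\partial x=\partial y=0$. Applying
$\partial$ to the equation for $k=0$ gives $p_0(x)=0$, which is false.

So one of the six germs is not a probit argument up to sign. Prescribe defect
zero at the other five and at all probit arguments. By \eqref{eq:dy}, a suitable
defect at the remaining germ gives an exponential derivation with
\[
\partial x=0,\qquad \partial y=1,\qquad
\epsilon(z)=0\ \text{ at every probit argument } z.
\]

\emph{Step 3: extension to a surface.} An exponential derivation obeys the chain
rule $\partial\{h(z)\}=h'(z)\,\partial z$ for elementary $h$. This is trivial for
constant $z$. Otherwise both sides are derivations in $h$ that agree on rational
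functions, and agreement passes to algebraic elements, exponentials and
logarithms. Because the probit defects vanish, the chain rule holds at $x,y,a,b$
respectively for $P,\tilde P,\gamma,\tilde\gamma$ and all their derivatives. Let
$\mathcal R$ be the ring of functions of four independent variables $(x,y,a,b)$
generated by the entries of these functions, and let $g^\circ$ be the restriction
of $g$ to the curve of Step 1. Then
\begin{equation}\label{eq:chain}
\partial(g^\circ)=g_y^\circ+g_a^\circ\,\partial a+g_b^\circ\,\partial b,
\qquad g\in\mathcal R .
\end{equation}

The vectors $v(x),\tilde v(y)\in\M^3$ are linearly independent. Otherwise,
repeated application of $\partial$ to $v(x)\times\tilde v(y)=0$ gives
$v(x)\times\tilde v^{(n)}(y)=0$ along the curve for all $n$. Then $\tilde v$ has
constant direction, contrary to (F1).

Put $G=P(x)+\gamma(a)-\tilde P(y)-\tilde\gamma(b)$, so that $G^\circ=0$. Applying
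$\partial$ gives
\begin{equation}\label{eq:lin}
\gamma'(a)\,\partial a-\tilde\gamma'(b)\,\partial b=\tilde v(y).
\end{equation}
Applying $\delta$ then shows that $v(x)$ also lies in the span of $\gamma'(a)$
and $\tilde\gamma'(b)$. These two vectors are therefore independent. In
particular, neither link was replaced by a constant. Let $\Delta\in\mathcal R$ be
a $2\times2$ minor of $[\gamma',\tilde\gamma']$ with $\Delta^\circ\ne0$. Cramer's
rule in \eqref{eq:lin} gives $\partial a=g_1^\circ$ and $\partial b=g_2^\circ$
with $g_1,g_2\in\mathcal R[1/\Delta]$.

The real analytic vector field $Xg=g_y+g_1g_a+g_2g_b$ maps $\mathcal R[1/\Delta]$
to itself, and $(Xg)^\circ=\partial(g^\circ)$ by \eqref{eq:chain}. Hence
$(X^nG)^\circ=0$ for all $n$. So $G$ vanishes along the integral curves of $X$
that start from points of our curve where $\Delta\ne0$. Since $Xx=0$, $Xy=1$ and
$dx/du>0$, these integral curves locally sweep out the graph of an analytic map
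$(x,y)\mapsto(A,B)$.
\end{proof}

The next proof uses Lie's theorem on double translation surfaces, in the form
known as the converse of Abel's theorem (Griffiths, 1976; Pereira and Pirio,
2015, Chapter~4).

\begin{quote}\itshape
Let $C_1,\dots,C_4$ be germs of smooth curves in the complex projective plane
that meet a line $l_0$ transversally at distinct points. Let $\psi_i\not\equiv0$
be a holomorphic $1$-form on $C_i$. Suppose that the pullbacks of the $\psi_i$
under the maps $l\mapsto l\cap C_i$ sum to zero for lines $l$ near $l_0$. Then the
$C_i$ lie on an algebraic curve of degree four, and the $\psi_i$ are restrictions
of a rational $1$-form on that curve.
\end{quote}

\begin{proof}[Proof of Lemma~\ref{lem:lie}]
Differentiating \eqref{eq:surf} gives
\begin{equation}\label{eq:web}
v(x)\,dx-\tilde v(y)\,dy+\gamma'(A)\,dA-\tilde\gamma'(B)\,dB=0 .
\end{equation}
By (F1) we may shrink $O$ so that $n=v(x)\times\tilde v(y)\ne0$. Then
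$\gamma'(A)$ and $\tilde\gamma'(B)$ span the same plane as $v$ and $\tilde v$,
and $dA\wedge dB\ne0$.

Suppose first that some $c\ne0$ is orthogonal to all $v(x)$ and all
$\tilde v(y)$. Then $c\cdot\ell=(c\cdot\one)\bar\ell$. As $\bar\ell$ is not
affine, $c\cdot\one=0$ and $c\cdot\ell\equiv0$. By (F2), $\theta$ is collinear
and $c$ is proportional to $(1-s,-1,s)$. The same applies to $\tilde\theta$, and
the lemma follows. We now assume that no such $c$ exists and derive a
contradiction.

A vector identity gives
\[
\det[n,n_x,n_y]=\pm\det[v,v',\tilde v]\,\det[v,\tilde v,\tilde v'] .
\]
If the first factor vanished identically, then for generic $x$ the plane spanned
by $v(x),v'(x)$ would contain every $\tilde v(y)$. By (F1) it would equal their
span, so all $v(x)$ and $\tilde v(y)$ would lie in one plane. This has been
excluded, and the second factor is treated likewise. So we may assume that
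$n,n_x,n_y$ form a basis on $O$. Then $(x,y)$ are local coordinates for the
projective line $l(x,y)$ with normal $n$.

This line contains the points $[v],[\tilde v],[\gamma'(A)],[\tilde\gamma'(B)]$.
They are distinct, because $\gamma'$ and $\tilde\gamma'$ have nonnegative entries
while $v$ and $\tilde v$ have entries of both signs. Differentiating
$n\cdot\gamma'(A)=0$ gives $(n\cdot\gamma''(A))\,dA=-dn\cdot\gamma'(A)$. The right
side is nonzero, since $n,n_x,n_y$ form a basis. So $a\mapsto[\gamma'(a)]$ is a
smooth arc transversal to $l$. The same argument applies to the other three arcs.
Take the inner product of \eqref{eq:web} with a generic constant vector $w$ and
complexify. By the theorem quoted above, the arc $[v(x)]$ is algebraic and
$w\cdot v\,dx$ is a nonzero rational form on it.

Suppose that $\theta$ is not collinear. In the basis $\ell(0),\ell',\one$ the arc
is $[1:x:-\bar\ell(x)]$. Then
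$\bar\ell=\ell_1+p_0(\ell_0-\ell_1)+p_2(\ell_2-\ell_1)$ is algebraic over
$\C(x)$, contrary to (F3).

So $\theta$ is collinear. In the notation of (F2),
\[
v\,dx=(\nu-\rho\one)\,dt,\qquad
\rho=\frac{sb_1e^{st}+b_2e^t}{b_0+b_1e^{st}+b_2e^t}.
\]
The arc lies on a projective line with coordinate $\rho$. Hence $dt/d\rho$ is a
rational function of $\rho$, and by analytic continuation this holds for all real
$t$. As $t\to-\infty$ we have $\rho\to0$ and $\rho\,dt/d\rho\to1/s$. Thus
$st-\log\rho$ is analytic in $\rho$ at $0$, and so $\rho$ is analytic in
$z=e^{st}$ at $z=0$. It follows that
\[
b_2z^{1/s}=\frac{\rho(b_0+b_1z)-sb_1z}{1-\rho}
\]
is analytic at $0$, so $1/s$ is an integer. The same argument as $t\to+\infty$,
with $1-\rho$ in place of $\rho$, shows that $1/(1-s)$ is an integer. Therefore
$s=1/2$. By symmetry, $\tilde\theta$ is collinear with $\tilde s=1/2$. But then
$(1,-2,1)$ is orthogonal to all $v(x)$ and $\tilde v(y)$, a contradiction.
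\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Case (i) follows from Lemmas~\ref{lem:surf} and~\ref{lem:lie}. In case (ii),
suppose that $\theta\ne\tilde\theta$. The two lemmas and analytic continuation
give
\[
\sum_kc_k\kappa_k\frac{\Psi'}{\Psi}(\beta_k+\kappa_ka)\equiv0 .
\]
No proper nonempty subset of the entries of $c=(1-s,-1,s)$ sums to zero. For
logistic $\Psi$, the $k$th term has simple poles with residue $-c_k$ at
$a=\{-\beta_k+(2j+1)\pi i\}/\kappa_k$, $j\in\mathbb Z$. So the three sets of
poles coincide. For $\Psi=\Phi$, the terms with the lexicographically smallest
$(\kappa_k,\beta_k)$ dominate as $a\to\infty$, so their $c_k$ sum to zero. In
either case the three pairs $(\kappa_k,\beta_k)$ are equal, and $\gamma'$ is
parallel to $\one$. So is $\tilde\gamma'$, which contradicts their independence.

For the converse, obtain $\tilde\theta$ from $\theta$ by doubling the means. It
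is collinear with the same $s$. By (F2),
$\log\tilde\pi(u)-\log\pi(u)=w+\alpha(u)\nu-\tilde\alpha(u)\one$ for a constant
vector $w$ and continuous functions $\alpha,\tilde\alpha$. On $\alpha(J)$ and
$\tilde\alpha(J)$ respectively, put $\gamma(a)=w+a\nu-C\one$ and
$\tilde\gamma(b)=(b-C)\one$, with $C$ so large that all entries are negative.
Extend both links by $0$ to the left and by $1$ to the right. Outside $J$,
redefine the indices so that both links vanish. Then $r=\tilde r$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
We adapt the argument of Schwartz (1965) to ranks. Put
$R_\tau(t)=\int_0^tr(u;\tau)\,du$ and
$\hat R_k(t)=N^{-1}\#\{i\le Nt:L_{(i)}=k\}$. The map $\tau\mapsto R_\tau$ is
continuous in the supremum norm. Take $\mathcal U$ open. By Theorem~\ref{thm:id}
and compactness, there is $\eta>0$ with $\|R_\tau-R_{\tau^*}\|\ge2\eta$ whenever
$\theta\notin\mathcal U$.

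Now $\hat R_k(t)$ is the empirical version of $\P(U\le u,L=k)$ evaluated at
$u=U_{(\lfloor Nt\rfloor)}$, and $R_\tau$ is Lipschitz with constant one. The
Dvoretzky--Kiefer--Wolfowitz inequality therefore gives
$\P_\tau(\|\hat R-R_\tau\|\ge\eta)\le Ce^{-4bN}$, with $b,C>0$ not depending on
$\tau$. Hence $\|\hat R-R_{\tau^*}\|<\eta$ eventually, almost surely, and
\[
\E_{\tau^*}\Big[1\{\|\hat R-R_{\tau^*}\|<\eta\}
\int_{\theta\notin\mathcal U}\frac{\mathcal L_N(\tau)}{\mathcal L_N(\tau^*)}
\,d\Pi\Big]\le Ce^{-4bN}.
\]
By Markov's inequality and the Borel--Cantelli lemma, the integral is eventually
below $e^{-3bN}$.

For the denominator, note that $F^{-1}(u)$ lies between the smallest and the
largest of $\mu_k+\sigma_k\Phi^{-1}(u)$. So
$|\log r_k(u;\tau)|\le C\{1+\Phi^{-1}(u)^2\}$ for $k=0,\dots,3$ and all $\tau$.
By dominated convergence, the Kullback--Leibler divergence between the laws of
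$(U,L)$ under $\tau^*$ and $\tau$ is continuous in $\tau$. Its small sublevel
sets thus have positive prior mass. Let $Z_N^\circ$ be the prior mean of the
likelihood ratio of $(U_i,L_i)_{i\le N}$. The strong law and Fatou's lemma give
$e^{bN}Z_N^\circ\to\infty$ almost surely. The quantity
$Z_N=\int\mathcal L_N(\tau)/\mathcal L_N(\tau^*)\,d\Pi$ is the conditional
expectation of $Z_N^\circ$ given $L_{(1)},\dots,L_{(N)}$. Therefore
\[
\P_{\tau^*}(Z_N<e^{-2bN},\ Z_N^\circ>e^{-bN})\le e^{-bN},
\]
and $Z_N\ge e^{-2bN}$ eventually. The posterior mass of
$\{\theta\notin\mathcal U\}$ is thus eventually at most $e^{-bN}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Suppose that $\dot\zeta^\top\mathcal H\dot\zeta=0$, and let a dot denote the
derivative in the direction $\dot\zeta$. Let $V_k$ be this derivative of
$\log\pi_k(u;\theta)$. For almost every $u\in J$,
\begin{equation}\label{eq:null}
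V_k\,\frac{\Psi}{\Psi'}(\alpha+\beta_k)+\dot\beta_k=-\dot a,\qquad k=0,1,2 .
\end{equation}
If $\dot\theta=0$, then the $\dot\beta_k$ all equal $\dot\beta_1=0$, as required.
Assume that $\dot\theta\ne0$.

\emph{Step 1: $V_0,V_1,V_2$ are algebraically independent.} Write everything as a
function of $x=F^{-1}(u)$. Let $q_k(x)$ be the derivative of
$\log(\lambda_k\phi_k(x))$ in the direction $\dot\theta$, which is a polynomial.
Put $g_k=\dot\mu_k+\dot\sigma_kx_k$, so that $g_1=0$. The derivative of
$F^{-1}(u)$ is
\[
\xi(x)=p_0g_0+p_2g_2-f^{-1}\sum_k\dot\lambda_k\Phi(x_k).
\]
Since $\pi_k=\lambda_k\phi_k(x)\,dx/du$ and $p\cdot V=0$,
\[
V=q+\xi\ell+\xi'\one,\qquad \xi'=-p\cdot q-\bar\ell\,\xi .
\]
We first show that $x,\xi,\xi'$ are algebraically independent, using (F3) and the
Jacobian criterion.

If $\dot\lambda\ne0$, Lemma~\ref{lem:der} gives a derivation that annihilates
$x,p_0,p_2$ but not $\xi$. So $x,p_0,p_2,\xi$ are independent. As a polynomial in
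them, $\xi'$ has partial derivative $q_1-q_0+(\ell_1-\ell_0)\xi\ne0$ with respect
to $p_0$, which proves the claim.

If $\dot\lambda=0$, then $(g_0,g_2)\ne0$ and $q_k=-(g_k'+\ell_kg_k)$. The
Jacobian of $(\xi,\xi')$ with respect to $(p_0,p_2)$ is
\[
(g_2q_0-g_0q_2)+\xi\{g_2(\ell_0-\ell_1)-g_0(\ell_2-\ell_1)\}.
\]
If it is zero, both coefficients vanish, because $\xi\notin\C(x)$. The second
shows that neither $g_0$ nor $g_2$ is zero. The first then gives
$\ell_0-\ell_2=g_2'/g_2-g_0'/g_0$, which tends to $0$ at infinity. This is
impossible for a nonzero affine function, and the claim follows.

The Jacobian of $V$ with respect to $(x,\xi,\xi')$ is
$\det[q'+\xi\ell',\ell,\one]$. Its coefficient of $\xi$ is
$\det[\ell',\ell(0),\one]\ne0$. This completes Step 1. By analyticity, no nonzero
polynomial in $V$ vanishes on a set of $u$ of positive measure.

\emph{Step 2: the logistic link.} Here \eqref{eq:null} reads
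$V_k=-(\dot a+\dot\beta_k)/(1+e^{\beta_k}e^\alpha)$. So $V$ lies in the image of a
rational map of the two variables $(\dot a,e^\alpha)$. That image lies in a
proper algebraic subset of $\R^3$, contrary to Step 1.

\emph{Step 3: the probit link.} By (F4), there is an analytic germ $a(u)$ for
which
\begin{equation}\label{eq:probit}
V_k\,\Phi(a+\beta_k)/\phi(a+\beta_k)+\dot\beta_k\quad\text{does not depend on }k.
\end{equation}
If $a$ is constant, or all $\beta_k$ are equal, then $V$ lies in a fixed plane,
contrary to Step 1. Otherwise the germs $z_k=a+\beta_k$ take $n\in\{2,3\}$ values,
which are distinct up to sign. Lemma~\ref{lem:der} gives an $n$-dimensional
$\M$-space of exponential derivations with $\partial x=0$, parametrized by the
defects at these values, and with defect zero at every $x_j$ that is not some
$\pm z_k$.

If no $x_j$ equals a $\pm z_k$, all these derivations annihilate $\xi$. If some
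$x_j$ does, then $a$ is affine in $x$ and they all annihilate $a$. In either
case, a subspace of dimension at least $n-1$ annihilates $x$, $a$ and $\xi$, and
hence $V$. For its members, \eqref{eq:probit} shows that
$V_k\epsilon(z_k)/\phi(z_k)$ does not depend on $k$. The $V_k$ are nonzero and
distinct. So the defects satisfying this condition form a space of dimension $1$
when $n=3$, and of dimension $0$ when $n=2$. Both are less than $n-1$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jack}]
We may take $h$ scalar. We have $\max_i|U_{(i)}-i/N|=O_P(N^{-1/2})$. So, with
probability tending to one, all order statistics in use lie in a fixed compact
subinterval of $I$. There, $r$ has uniformly bounded variation and $\one\cdot r$
is bounded away from $0$ and $1$. Given the $U_i$, the ordered label vectors
$Y_{(i)}$ are independent with means $r(U_{(i)})$. By Hoeffding's inequality, all
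arguments of $h$ lie in a fixed convex compact subset of $\mathcal D$ with
probability tending to one.

Let $t_j$ be the first order statistic in block $j$, and put $d_j=u_j-t_j$. Then
$\max_j|d_j|=O_P(N^{-1/2})$. Let $o_j$ be the oscillation of $u\mapsto(u,r(u))$
between the first and the last order statistic of the block, so that
$\sum_jo_j=O(1)$. Let $\varepsilon_j^1,\varepsilon_j^2$ be the averages of
$Y_{(i)}-r(U_{(i)})$ over the two halves. Their conditional moments of order $l$
are $O(m^{-l/2})$, and $\hat r_j^i=r(t_j)+\varepsilon_j^i+O(o_j)$ for $i=1,2$.
Put $\varepsilon_j=\|\varepsilon_j^1\|+\|\varepsilon_j^2\|$. By Taylor's theorem,
the $j$th summand of $\mathbb J_Nh$ is
\[
h[t_j]+h_u[t_j]d_j+\tfrac12h_r[t_j](\varepsilon_j^1+\varepsilon_j^2)
+\tfrac12(\varepsilon_j^1)^\top h_{rr}[t_j]\varepsilon_j^2
+O(o_j+\varepsilon_j^3+|d_j|\varepsilon_j+d_j^2),
\]
since the jackknife cancels the two squared terms. After summation with weight
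$2m/N$, the remainder is
\[
O_P\{m/N+m^{-3/2}+(Nm)^{-1/2}+N^{-1}\}=O_P(N^{-3/5}).
\]
The sum of the cross terms has conditional mean zero and variance $O(1/(Nm))$.

Write the first three terms as averages over the members $i$ of the block, and
replace $t_j$ by $U_{(i)}$. This, and restoring the discarded ranks, costs
$O(m/N)$. With $\mathbb F_N$ the empirical distribution function of the $U_i$, we
obtain
\[
\mathbb J_Nh=\frac1N\sum_{i:\,\mathbb F_N(U_i)\in J}
\Big(h[U_i]+h_r[U_i]\{Y_i-r(U_i)\}+h_u[U_i]\{\mathbb F_N(U_i)-U_i\}\Big)
+o_P(N^{-1/2}).
\]
Changing the range of summation to $U_i\in J$ affects $O_P(\sqrt N)$ terms, and
the first assertion follows from Chebyshev's inequality. If $h[u]=0$, the change
costs only $O_P(N^{-3/4})$, because the second terms are conditionally
independent and centered and the third are $O_P(N^{-1/2})$. The third terms then
form a $V$-statistic with the bounded kernel
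$1\{U\in J\}h_u[U](1\{U'\le U\}-U)$, which has mean zero given $U$. Its Hoeffding
projection is the integral term of $\chi$, and the error is $O_P(1/N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The law of $\hat\zeta$ does not depend on $H$. By compactness and Helly's theorem,
it suffices to treat sequences of true values with $\zeta_N\to\zeta^*$ and
$\alpha_N\to\alpha^*$ pointwise on $I$. Let $r^*$ correspond to the limit. With
probability tending to one, $C_N$ and its derivatives up to order three are
bounded by a constant on a neighborhood of $K$. By Lemma~\ref{lem:jack} and
dominated convergence, $C_N$ and its first two derivatives therefore converge in
probability, uniformly on $K$, to those of
\[
C(\zeta)=\tfrac12\int_J\|e(u,r^*(u);\zeta)\|^2du .
\]
Clearly $C(\zeta^*)=0$. If $C(\zeta)=0$, then $\zeta$ and the index
$a(u,r^*(u);\zeta)$ reproduce $r^*$ almost everywhere on $J$.
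Theorem~\ref{thm:id}(ii) gives $\theta=\theta^*$, and then $\beta=\beta^*$. This
proves consistency.

Now let $\zeta^*\in K_0$. The matrices $\mathcal H$ and $\Sigma$ converge to their
values at $(\zeta^*,\alpha^*)$. The limit of $\mathcal H$ is the Hessian of $C$
at $\zeta^*$, and it is positive definite by Lemma~\ref{lem:info}. The limit of
$\Sigma$ is positive definite too. Indeed, $h_r[u]=e_\zeta[u]^\top e_r[u]$, where
$e_r=\mathrm{Id}-w\one^\top$ for some vector $w$, and
$\operatorname{diag}r-rr^\top$ is positive definite. So $z^\top\Sigma z=0$ forces
$e_\zeta[u]z$ to be a multiple of $\one$ for almost every $u$. Since
$\one\cdot e\equiv0$, this multiple is zero, and hence $z=0$.

With probability tending to one, $\hat\zeta$ is interior to $K$ and
\[
0=\nabla C_N(\zeta_N)+\{\mathcal H+o_P(1)\}(\hat\zeta-\zeta_N).
\]
Here $\nabla C_N(\zeta_N)=\mathbb J_Nh$ with $h=e_\zeta^\top e$, and $h[u]=0$.
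Lemma~\ref{lem:jack} and the central limit theorem for bounded triangular arrays
give the normal limit.

Finally, the supremum of $\|r(t)-r(u)\|$ over $|t-u|\le\eta$ has integral
$O(\eta)$ over $u\in J$, by bounded variation. With the bounds in the previous
proof, this shows that the step function used in $\hat W$ converges to $r^*$ in
$L_1(J)$ in probability. Hence $\hat W-W\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $\eta=1/(3+2\sqrt{\log N})$. The first model has $\mu=1$ and prevalence
$1/2$. The second has $\tilde\mu=1+\eta$ and prevalence $\Psi(3)<0.96$. Choose the
transformations so that $S$ is uniform in both. Let $x=F^{-1}(u)$ and
$y=\tilde F^{-1}(u)$ be the two mixture quantiles. Then $0\le y-x\le2$, and
$|x|\le1+2\sqrt{\log N}$ on $J_N=[N^{-2},1-N^{-2}]$. The ratio
$\kappa=(\tilde\pi_1/\tilde\pi_0)/(\pi_1/\pi_0)$ satisfies
\[
\log\kappa=3+(1+\eta)(y-x)+\eta(x-1-\eta/2)\in[2,8]\quad\text{on }J_N .
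\]
On $J_N$, define verification probabilities for the two models by
\[
\tilde g_0=\frac{e^9-\kappa}{e^9-1},\qquad \tilde g_1=\frac{\tilde g_0}{\kappa},
\qquad g_0=g_1=\frac{\tilde g_0}{\pi_0+\kappa\pi_1}.
\]
Then $\pi_kg_k=\tilde\pi_k\tilde g_k$ for $k=0,1$, and
$1/\tilde g_1-1=e^9(1/\tilde g_0-1)$. These are thus logistic mechanisms with
$\beta=0$ and $\tilde\beta=-9$. All four probabilities lie in a compact subset of
$(0,1)$ that does not depend on $N$. Set both indices to zero outside $J_N$.

The functions $\pi_1$ and $\eta x$ are monotone and bounded on $J_N$. For each
$d$, the solutions of $y-x=d$ are the zeros of $\tilde F(x+d)-F(x)$. The
derivative of this function is $\phi(x)$ times a nonzero sum of at most four real
exponentials, and so has at most three zeros. Hence $y-x$ takes each value at
most four times, and its total variation is at most $8$. Both indices therefore
lie in $\mathcal A_M(0,1)$ for an absolute constant $M$.

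The two laws of $(S,L)$ agree on $\{S\in J_N\}$, so the laws of the two samples
are within $2/N$ in total variation. The two values of the AUC differ by at least
$2c_0/\sqrt{\log N}$ for an absolute constant $c_0>0$. No value of $T_N$ is
strictly within $c_0/\sqrt{\log N}$ of both. Hence the two error probabilities
sum to at least $1-2/N$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Am\'endola, C. and Rodriguez, J. I. (2026). A ridgeline correspondence
criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.
\item Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets.
\emph{Publ. Math. IH\'ES} 67, 5--42.
\item Bl\'azquez-Sanz, D., Casale, G., Freitag, J. and Nagloo, J. (2021). A
differential approach to Ax--Schanuel, I. arXiv:2102.03384.
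\item Chi, Y.-Y. and Zhou, X.-H. (2008). Receiver operating characteristic
surfaces in the presence of verification bias. \emph{J. R. Stat. Soc. C} 57,
1--23.
\item Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of
fixed-effect models. \emph{Rev. Econ. Stud.} 82, 991--1030.
\item Griffiths, P. A. (1976). Variations on a theorem of Abel.
\emph{Invent. Math.} 35, 321--390.
\item Gu, J., Ghosal, S. and Kleiner, D. E. (2014). Bayesian ROC curve estimation
under verification bias. \emph{Stat. Med.} 33, 5081--5096.
\item Hu, D., Yu, T. and Li, P. (2024). Receiver operating characteristic curve
analysis with non-ignorable missing disease status. arXiv:2411.17402.
\item Jaoui, R. and Kirby, J. (2025). Integration in finite terms and
exponentially algebraic functions. arXiv:2510.26248.
\item Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean
functionals with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 106,
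157--165.
\item Kirby, J. (2010). Exponential algebraicity in exponential fields.
\emph{Bull. Lond. Math. Soc.} 42, 879--890.
\item Liu, D. and Zhou, X.-H. (2010). A model for adjusting for nonignorable
verification bias in estimation of the ROC curve and its area with
likelihood-based approach. \emph{Biometrics} 66, 1119--1128.
\item Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal
mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.}
111, 1673--1683.
\item Mossman, D. (1999). Three-way ROCs. \emph{Med. Decis. Making} 19, 78--89.
\item Pereira, J. V. and Pirio, L. (2015). \emph{An Invitation to Web Geometry}.
Springer. arXiv:1107.0595.
\item Rotnitzky, A., Faraggi, D. and Schisterman, E. (2006). Doubly robust
estimation of the area under the receiver-operating characteristic curve in the
presence of verification bias. \emph{J. Amer. Statist. Assoc.} 101, 1276--1288.
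\item Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}
4, 10--26.
\item Scurfield, B. K. (1996). Multiple-event forced-choice tasks in the theory of
signal detectability. \emph{J. Math. Psych.} 40, 253--269.
\item Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting
for nonignorable missing data. \emph{Biometrika} 103, 175--187.
\item Teicher, H. (1963). Identifiability of finite mixtures.
\emph{Ann. Math. Statist.} 34, 1265--1269.
\item To, D.-K., Adimari, G. and Chiogna, M. (2019). Improving estimation of the
volume under the ROC surface when data are missing not at random.
arXiv:1906.08735.
\item To Duc, K., Chiogna, M. and Adimari, G. (2016). Bias-corrected methods for
estimating the receiver operating characteristic surface of continuous diagnostic
tests. \emph{Electron. J. Stat.} 10, 3063--3113.
\item To Duc, K., Chiogna, M. and Adimari, G. (2019). Estimation of the volume
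under the ROC surface in presence of nonignorable verification bias.
\emph{Stat. Methods Appl.} 28. arXiv:1610.08805.
\item Zhu, R. and Ghosal, S. (2018). Bayesian ROC surface estimation under
verification bias. arXiv:1803.06735.
\end{list}

\end{document}
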